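\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short global stability proof for the current control
of non-salient permanent magnet generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Pr\'evost, L\'echapp\'e,
Delpoux and Brun. The theorem concerns a non-salient Permanent Magnet
Synchronous Generator (PMSG) with positive viscous friction, constant driving
torque and constant current references, whose currents are regulated in the
rotor frame by state feedback with integral action. It states that the
equilibrium is Globally Asymptotically Stable (GAS) when the integral gain is
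positive and the proportional gain exceeds an explicit bound. Our proof
substitutes the shaft equation into the electrical power balance. This
substitution produces the Lyapunov function, and one Cauchy--Schwarz
inequality in the plane produces the bound, with no matrix, no optimization
and no case distinction. A separate argument shows that the bound cannot be
lowered if it has to hold for every constant torque and every positive
integral gain.
\end{abstract}

\begin{IEEEkeywords}
Wind Energy Conversion System (WECS), PMSG, current control, Lyapunov
function, global asymptotic stability
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ctive} rectifiers set the torque of a small wind turbine by
regulating the currents of its generator. When the electrical parameters are
poorly known, it is attractive to use a linear regulator that makes no attempt
to cancel the products of speed and current in the machine equations. The
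closed loop is then nonlinear, and the designer needs to know which gains make
it globally stable.

The usual tool for this question is the stored energy, shifted to the
operating point \cite{jayawardhana,caliskan,monshizadeh}. In \cite{ortega},
Ortega et al.\ combined this energy with a Schur complement and the invariance
principle to prove that a PI current loop is GAS for a large enough
proportional gain, given viscous friction and a zero $d$ axis reference. In
\cite{verrelli}, an outer speed loop was included for non-salient machines by
means of persistency of excitation. More recently, passivity conditions for a
synchronous machine were derived from the shifted energy in \cite{khoda1}, and
from a Riccati equation, for bounded speed deviations, in \cite{khoda2}.

In \cite[Theorem~1]{prevost}, Pr\'evost et al.\ obtained a gain bound that is
valid for arbitrary constant references and is in general smaller than the one
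given by the shifted energy. To reach it, they put a free weight in the
Lyapunov function, factor the characteristic polynomial of a $3\times3$
matrix, maximize one of the resulting coefficients over the weight, and solve
a quadratic inequality for the gain. We know of no other proof of this bound.

Our purpose is to prove the same theorem, with the same bound and for all
constant references, without these four steps. The idea is to use the shaft
equation to eliminate the quadrature current from the electrical power
balance. The terms that mix the speed error with its derivative then form an
exact derivative, and what remains to be estimated involves two variables
only. As a complement, we show that any proportional gain strictly below the
bound gives an unstable equilibrium for a suitable constant torque and all
sufficiently small positive integral gains.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} describes
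the controller and states the theorem. Section~\ref{sec:robust} examines how
the bound depends on the operating conditions and the parameters, and
Section~\ref{sec:discussion} compares the argument with earlier ones. The
proofs are gathered in the Appendix.

\section{Modelling of the WECS}\label{sec:model}

The model and its notation are taken from \cite{prevost}.

\subsection{Rotating system}
Let $\omega$ be the rotor speed, $\tau_b$ the torque of the blades, $J$ the
inertia and $b$ the viscous friction coefficient. For a machine with $p$ pole
pairs, magnet flux $\phi_f$ and quadrature current $i_q$, the shaft obeys
\begin{equation}\label{eq:shaft}
J\dot\omega=\tau_b+\kappa i_q-b\omega,\qquad \kappa=\tfrac32p\phi_f .
\end{equation}

\subsection{Generator}
In the $d-q$ frame attached to the rotor, the currents $i_d,i_q$ and the
voltages $v_d,v_q$ of a non-salient PMSG with resistance $R$ and inductance
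$L$ satisfy
\begin{equation}\label{eq:stator}
\left\{\begin{aligned}
L\frac{di_d}{dt}&=v_d-Ri_d+p\omega Li_q,\\
L\frac{di_q}{dt}&=v_q-Ri_q-p\omega(\phi_f+Li_d).
\end{aligned}\right.
\end{equation}

\section{Current controller analysis}\label{sec:control}

\subsection{Problem statement}
Given references $i_d^\#,i_q^\#$, set $e_d=i_d-i_d^\#$ and $e_q=i_q-i_q^\#$.
The controller of \cite{prevost} is
\begin{equation}\label{eq:ctrl}
\left\{\begin{aligned}
v_d&=-k_pi_d-k_ix_{id}, &\quad \dot x_{id}&=e_d,\\
v_q&=-k_pi_q-k_ix_{iq}, &\quad \dot x_{iq}&=e_q.
\end{aligned}\right.
\end{equation}

\begin{assumption}\label{a:const}
The parameters $R,L,J,b,p,\phi_f$ are positive constants. The torque $\tau_b$
and the references $i_d^\#,i_q^\#$ are arbitrary real constants.
\end{assumption}

Write $r=k_p+R$. For $k_i\neq0$, Eqs.~\eqref{eq:shaft}--\eqref{eq:ctrl} have
exactly one equilibrium, at which $e_d=e_q=0$ and
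\begin{equation}\label{eq:equil}
\left\{\begin{aligned}
b\,\omega^*&=\tau_b+\kappa i_q^\#,\\
k_ix_{id}^*&=-ri_d^\#+p\omega^*Li_q^\#,\\
k_ix_{iq}^*&=-ri_q^\#-p\omega^*(\phi_f+Li_d^\#).
\end{aligned}\right.
\end{equation}
The problem is to find gains for which this equilibrium is GAS.

\subsection{Closed-loop dynamics}
Let $e_{id}=x_{id}-x_{id}^*$ and $e_{iq}=x_{iq}-x_{iq}^*$. We express the
speed error as a current and introduce the mechanical time constant:
\begin{equation}
y=\frac{b}{\kappa}(\omega-\omega^*),\qquad T=\frac Jb .
\end{equation}
The stator flux at equilibrium is scaled accordingly:
\begin{equation}
\rho_d=\frac{p\kappa}{b}(\phi_f+Li_d^\#),\qquad
\rho_q=\frac{p\kappa}{b}Li_q^\# ,
\end{equation}
and we put $\rho=(\rho_d^2+\rho_q^2)^{1/2}$. Subtracting \eqref{eq:equil} from
the closed-loop equations leaves
\begin{subequations}\label{eq:cl}
\begin{align}
L\dot e_d&=-re_d-k_ie_{id}+pL\omega\,e_q+\rho_qy,\label{eq:cld}\\
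L\dot e_q&=-re_q-k_ie_{iq}-pL\omega\,e_d-\rho_dy,\label{eq:clq}\\
\dot e_{id}&=e_d,\qquad \dot e_{iq}=e_q,\label{eq:cli}\\
T\dot y&=e_q-y,\label{eq:cly}
\end{align}
\end{subequations}
where $\omega=\omega^*+\kappa y/b$. This is the nonlinear system
\cite[Eq.~(26)]{prevost}, with the speed error multiplied by a positive
constant.

\begin{theorem}[Pr\'evost et al.\ \cite{prevost}]\label{t:gas}
Under Assumption~\ref{a:const}, the origin of \eqref{eq:cl} is GAS whenever
\begin{equation}\label{eq:gains}
k_p>a-R\quad\text{and}\quad k_i>0,
\end{equation}
where $a=(\rho-\rho_d)/2$, that is,
\begin{multline}\label{eq:a}
a=\frac{3p^2\phi_f}{4b}\Big(\sqrt{(\phi_f+Li_d^\#)^2+(Li_q^\#)^2}\\
-(\phi_f+Li_d^\#)\Big).
\end{multline}
\end{theorem}

The new proof is the first part of the Appendix.

\begin{remark}
As in \cite{prevost}, the theorem concerns the current loop in the true rotor
frame. It involves neither a position observer nor a speed-dependent torque
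reference.
\end{remark}

\section{Robustness analysis}\label{sec:robust}

Nothing in this section is needed to prove Theorem~\ref{t:gas}.

\subsection{Torque and integral gain}
The number $a$ depends on neither $\tau_b$ nor $k_i$. No smaller bound can
have this property.

\begin{proposition}\label{p:sharp}
Under Assumption~\ref{a:const}, let $k_p<a-R$ and
$\tau_b=-\frac32\kappa i_q^\#$. Then the origin of \eqref{eq:cl} is unstable
for all sufficiently small $k_i>0$.
\end{proposition}

This is proved in the second part of the Appendix. If $i_q^\#<0$, the chosen
torque and the speed $\omega^*$ are both positive, so the instability occurs
in generator operation. The proposition does not assert that \eqref{eq:gains}
is necessary for each given pair $(\tau_b,k_i)$, and it does not address the
case $k_p=a-R$.

\subsection{Resistance and inductance}
For uncertain constant parameters $R\geq R_{min}$ and $0<L\leq L_{max}$,
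\cite[Remark~4]{prevost} recommends evaluating the gain condition at $R_{min}$
and $L_{max}$. This rule is valid for all constant references. Indeed, the
right-hand side of \eqref{eq:a} is a convex nonnegative function of $L$ that
vanishes at $L=0$, so it is nondecreasing for $L\geq0$.

\section{Discussion}\label{sec:discussion}

Let $E$ be the energy of the inductances and integrators, defined in
\eqref{eq:E} below. Up to a constant factor, the Lyapunov functions of
\cite{ortega} (for a non-salient machine and a scalar integral gain), of
\cite{prevost} and of this article all have the form $E+\frac12mTy^2$. The
function $E$ and the closing invariance argument are borrowed from those two
works. The difference lies in how $m$ is found and how the sign of the
derivative is established, which is the bulk of the proof in \cite{prevost}.
Table~\ref{tab:comparison} compares the three choices in the present notation.

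\begin{table}[ht]
\caption{Weights of the speed error and resulting conditions.}
\label{tab:comparison}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Method & Weight $m$ & Origin of $m$ & Condition\\
\midrule
\cite{ortega} & $m_0=p\kappa\phi_f/b$ & kinetic energy & $r>a_0$\\
\cite{prevost} & $\rho^2/(2r+\rho_d)$ & maximization & $r>a$\\
This article & $2r+\rho_d$ & substitution & $r>a$\\
\bottomrule
\end{tabular}
\end{table}

The physical energy does not reach the bound of Theorem~\ref{t:gas}. Its
derivative along \eqref{eq:cl} is
\[
-r(e_d^2+e_q^2)+y\big(\rho_qe_d+(m_0-\rho_d)e_q\big)-m_0y^2,
\]
which is negative definite in $(e_d,e_q,y)$ exactly when $r$ exceeds
\[
a_0=\frac{\rho_q^2+(m_0-\rho_d)^2}{4m_0}=a+\frac{(\rho-m_0)^2}{4m_0}.
\]
For instance, $a_0>a$ whenever $i_d^\#=0$ and $i_q^\#\neq0$.

The weight of \cite{prevost} reaches the bound $a$, at the cost of the four
steps listed in the Introduction. The maximization also divides by a multiple
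of $\rho^2$, so the reference $i_d^\#=-\phi_f/L$, $i_q^\#=0$ calls for a
separate, though easy, argument.

In the present proof the weight does not have to be sought: it is the
coefficient of $-Ty\dot y$ in \eqref{eq:subst}. The condition on $k_p$ says
precisely that this coefficient exceeds $\rho$, so it is positive for every
reference. Absorbing a product $y\dot y$ into a Lyapunov function is a
classical device, akin to the use of the multiplier $1+Ts$ in the Popov
criterion \cite[Sec.~7.1]{khalil}. Here the shaft equation itself supplies
that factor, and no frequency-domain result is used.

\section{Conclusion}

For constant torque and references and positive friction, the global stability
condition of \cite{prevost} was derived from one power balance, one
substitution and one planar inequality, followed by the invariance principle.
The bound on the proportional gain was also shown to be the smallest one that
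is valid for all constant torques and all positive integral gains. The exact
stability region for a prescribed torque and integral gain is not determined
here.

\begin{thebibliography}{9}

\bibitem{jayawardhana}
B.~Jayawardhana, R.~Ortega, E.~Garc\'ia-Canseco, and F.~Casta\~nos,
``Passivity of nonlinear incremental systems: Application to PI stabilization
of nonlinear RLC circuits,'' \emph{Systems \& Control Letters}, vol.~56,
pp.~618--622, 2007.

\bibitem{caliskan}
S.~Y. Caliskan and P.~Tabuada, ``Compositional transient stability analysis of
multimachine power networks,'' \emph{IEEE Transactions on Control of Network
Systems}, vol.~1, no.~1, pp.~4--14, 2014.

\bibitem{monshizadeh}
N.~Monshizadeh, P.~Monshizadeh, R.~Ortega, and A.~van~der Schaft, ``Conditions
on shifted passivity of port-Hamiltonian systems,'' arXiv:1711.09065, 2017.

\bibitem{ortega}
R.~Ortega, N.~Monshizadeh, P.~Monshizadeh, D.~Bazylev, and A.~Pyrkin,
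``Permanent magnet synchronous motors are globally asymptotically stabilizable
with PI current control,'' \emph{Automatica}, vol.~98, 2018, arXiv:1806.01419.

\bibitem{verrelli}
C.~M. Verrelli and P.~Tomei, ``Global stability for the inner and outer PI
control actions in non-salient-pole PMSMs,'' \emph{Automatica}, vol.~117,
art.~108988, 2020.

\bibitem{khoda1}
M.~Khodabakhshloo, E.~L. Ratnam, and I.~R. Petersen, ``Negative imaginary and
passivity properties of synchronous machine systems,'' arXiv:2605.04796, 2026.

\bibitem{khoda2}
M.~Khodabakhshloo, E.~L. Ratnam, and I.~R. Petersen, ``State-feedback
passivity control for synchronous machine systems,'' arXiv:2611.07276, 2026.

\bibitem{prevost}
A.~Pr\'evost, V.~L\'echapp\'e, R.~Delpoux, and X.~Brun, ``A robust mechanical
sensorless control strategy for active rectification of small wind turbines,''
arXiv:2503.17561, 2025.

\bibitem{khalil}
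H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\end{thebibliography}

\section*{Appendix}

The proof of Theorem~\ref{t:gas} quotes only the Barbashin--Krasovskii--LaSalle
theorem \cite[Corollary~4.2]{khalil}. Let $f$ be locally Lipschitz on
$\mathbb R^n$ with $f(0)=0$, and let $V$ be a $C^1$, positive definite,
radially unbounded function with $\dot V\leq0$ along $\dot x=f(x)$. If
$x\equiv0$ is the only solution along which $\dot V\equiv0$, then the origin
is GAS.

\subsection*{Proof of Theorem \ref{t:gas}}
Consider the energy
\begin{equation}\label{eq:E}
E=\tfrac12L(e_d^2+e_q^2)+\tfrac12k_i(e_{id}^2+e_{iq}^2).
\end{equation}
When it is differentiated along \eqref{eq:cld}--\eqref{eq:cli}, the terms in
$k_i$ and in $\omega$ cancel:
\[
\dot E=-r(e_d^2+e_q^2)+y(\rho_qe_d-\rho_de_q).
\]
Substitute the shaft equation $e_q=y+T\dot y$:
\begin{equation}\label{eq:subst}
\begin{split}
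\dot E={}&-r(e_d^2+y^2)+y(\rho_qe_d-\rho_dy)\\
&-r(T\dot y)^2-(2r+\rho_d)Ty\dot y .
\end{split}
\end{equation}
The last term is an exact derivative, so we set
\[
V=E+\tfrac12(2r+\rho_d)Ty^2 .
\]
The vector $(e_d^2-y^2,\,2e_dy)$ has length $e_d^2+y^2$. By the
Cauchy--Schwarz inequality,
\[
\rho_d(e_d^2-y^2)+2\rho_qe_dy\leq\rho\,(e_d^2+y^2).
\]
Subtracting $\rho_d(e_d^2+y^2)$ and halving gives
$y(\rho_qe_d-\rho_dy)\leq a(e_d^2+y^2)$. Hence \eqref{eq:subst} yields
\begin{equation}\label{eq:Vdot}
\dot V\leq-(r-a)(e_d^2+y^2)-r(e_q-y)^2 .
\end{equation}

By \eqref{eq:gains}, we have $k_i>0$, $r>a\geq0$ and $2r+\rho_d>\rho\geq0$.
Thus $V$ is a positive definite quadratic form in the five state variables,
and $\dot V\leq0$. Along a solution with $\dot V\equiv0$, Eq.~\eqref{eq:Vdot}
forces $e_d\equiv y\equiv e_q\equiv0$, and then
\eqref{eq:cld}--\eqref{eq:clq} give $e_{id}\equiv e_{iq}\equiv0$. The origin
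is therefore GAS. \qed

\subsection*{Proof of Proposition \ref{p:sharp}}
An equilibrium of a $C^1$ vector field is unstable if the Jacobian there has
an eigenvalue with positive real part \cite[Theorem~4.7]{khalil}. We exhibit a
real eigenvalue $s>0$.

For the chosen torque, \eqref{eq:equil} gives $pL\omega^*=-\rho_q/2$. The
linearization of \eqref{eq:cl} is obtained by replacing $pL\omega$ with this
constant. For a solution proportional to $\exp(st)$,
Eqs.~\eqref{eq:cli}--\eqref{eq:cly} read $e_{id}=e_d/s$, $e_{iq}=e_q/s$ and
$y=ge_q$, where $g=1/(1+Ts)$. With $h=Ls+r+k_i/s$, the other two equations
become
\[
\begin{bmatrix}
h & (\tfrac12-g)\rho_q\\[2pt]
-\tfrac12\rho_q & h+g\rho_d
\end{bmatrix}
\begin{bmatrix}e_d\\[2pt] e_q\end{bmatrix}=0 .
\]
The determinant is $h^2+g\rho_dh-\frac14(2g-1)\rho_q^2$, and it vanishes when
$h$ equals
\[
H(s)=\tfrac12\Big(\sqrt{g^2\rho_d^2+(2g-1)\rho_q^2}-g\rho_d\Big).
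\]
On $[0,1/T]$ we have $g\geq\frac12$, so $H$ is real and continuous there.
Consequently, a number $s\in(0,1/T]$ is an eigenvalue as soon as $k_i$ equals
\[
K(s)=s\,\big(H(s)-r-Ls\big).
\]
Since $H(0)=a>r$, there is $s_0\in(0,1/T]$ with $K(s_0)>0$. Since $K(0)=0$,
the intermediate value theorem shows that every $k_i\in(0,K(s_0)]$ equals
$K(s)$ for some $s\in(0,s_0]$. The origin is unstable for all these values of
$k_i$. \qed

\end{document}
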